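# Efficient but Misaligned: An Exact Alignment Law for Wide Langevin-Trained ReLU Networks at Large Output Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear networks, the alignment between independently learned representations, measured by the Conditional Copula Entropy (CCE), diverges as the sample size grows. We compute this alignment for a trained nonlinear network and find that it can vanish instead. We study two-layer ReLU networks with unit-norm neurons and fixed output weights, at the equilibrium of noisy gradient descent, on Gaussian data from a noisy linear teacher. Dimension and width tend to infinity first, and the output scale afterwards. Our parameter range includes networks that fit an arbitrarily large fraction of the label noise. We prove that the neurons drift along a common spurious direction, specific to the training set, and we obtain the CCE in closed form. When the number of samples per dimension diverges, the CCE depends only on the ratio of squared bias to variance. In this regime, networks as accurate as least squares have zero CCE, although their centered kernel alignment tends to one.

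## 1 Introduction

Independently trained networks often arrange their inputs in similar ways [1, 2], and the agreement appears most robust for nearest neighbors [3]. It is natural to expect that more data improve prediction and alignment together.

Umar and Laio [4] made this question quantitative. For a two-layer linear network, they computed the CCE as a function of the signal-to-noise ratio (SNR) and the sample size. It increases with the SNR, vanishes at the interpolation threshold, and diverges with abundant data. Their ReLU simulations behave similarly. The simulations also show that ReLU features predict linear features better than the reverse. They ask whether this apparent universality has a theoretical basis, and whether alignment predicts generalization.

We answer both questions for wide ReLU networks trained by noisy gradient descent, with the same teacher and the same alignment measure. The difficulty is that distances in the hidden layer depend on the mean of all neuron weights, which cancels from the output to leading order. Knowing the predictor is therefore not enough.

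Our contributions hold in the large-output-scale regime of Section 3, for every fixed SNR.

- **The learned geometry.** The weights contain the ridge estimate of the teacher and a second, orthogonal direction created by fitting the noise. We determine both (Theorem 1).
- **The alignment law.** We obtain the limiting joint law of hidden distances in two independently trained networks, and from it the CCE (Theorem 2).
- **A trade-off with generalization.** With many samples per dimension, the CCE is a function of the bias-to-variance ratio alone. It is zero for statistically efficient networks (Corollary 3).
- **Limits of universality.** At fixed temperature, the CCE decays to zero with the sample size. At the Bayes-optimal temperature, raising the SNR can lower it. The asymmetry between ReLU and linear features holds strictly (Corollary 4).

## 2 Representational Alignment from Distance Distributions

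Let $x,x'$ be independent test inputs. Let $D^a,D^b$ be their squared distances in two representations. The CCE of [4], which derives from the Information Imbalance [5, 6], is
$$\mathrm{CCE}(a\to b)=\lim_{\eta\downarrow0}\mathrm{KL}\big(\mathrm{law}(D^b\mid D^a\text{ equals its }\eta\text{-quantile})\,\big\|\,\mathrm{law}(D^b)\big).$$
For one-dimensional Gaussian features with correlation $\rho$, it equals [7]
$$\Psi_{\rm lin}(\rho)=-\tfrac12\log(1-\rho^2)-\tfrac12\rho^2 .$$

Shifting or rescaling the distances leaves the CCE unchanged. We will show that the shifted and rescaled pair $(D^a,D^b)$ converges in law. By the *asymptotic CCE* we mean the CCE of this limiting law, so $\eta\downarrow0$ is the last limit taken.

We also use centered kernel alignment (CKA) [1]. It is the cosine, in $L^2(x,x')$, between the inner-product kernels of the two centered representations.

## 3 Nonlinear Teacher-Student Setting

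The data are
$$y_i=w^*\cdot x_i+\varepsilon_i,\qquad x_i\sim\mathcal N(0,I_d),\quad \varepsilon_i\sim\mathcal N(0,1),\quad i\le n,$$
with independent inputs and noise. The SNR $S=\|w^*\|^2\in(0,\infty)$ is fixed. We write $X\in\mathbb R^{n\times d}$ for the input matrix.

The student has $2k$ unit-norm neurons, activation $\sigma(s)=\max(s,0)$, and output scale $B$:
$$f(x)=\frac Bk\sum_{j=1}^k\big[\sigma(w_j^+\cdot x)-\sigma(w_j^-\cdot x)\big].\tag{1}$$
Its excess risk is $\mathcal E=\mathbb E_x(f(x)-w^*\cdot x)^2$. Its squared hidden distance is
$$D(x,x')=\frac1{2k}\sum_{j,\pm}\big(\sigma(w_j^\pm\cdot x)-\sigma(w_j^\pm\cdot x')\big)^2 .$$

**Training.** The weights are drawn from the stationary law of noisy gradient descent (Langevin dynamics) on the product of spheres. Its density is proportional to
$$\exp\Big(-\frac{k}{2\lambda B^2}\|y-f(X)\|^2\Big).\tag{2}$$
This is the mean-field scaling [8, 9]. We call $\lambda$ the temperature.

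**Limits.** First $d,k\to\infty$, at any relative rate, with $n/d\to\alpha$. Then $(\alpha,\lambda,B)$ follows an admissible sequence. Put
$$\kappa=\sqrt{2/\pi},\qquad \Lambda=\lambda+\frac12-\frac1\pi,\qquad \omega=\frac{\kappa\sqrt\alpha}{2\Lambda B},\qquad \Delta=1+\omega^2+2\Lambda\omega^2S .$$
A sequence is *admissible* if, for some constant $C$,
$$B\to\infty,\qquad C^{-1}\le\alpha\le CB^2,\qquad C^{-1}\le\lambda\le C\sqrt\alpha,\qquad\limsup\omega<1 .\tag{3}$$
The symbols $O$, $o$ and $\lesssim$ are meant in probability in this iterated limit.

Condition (3) allows every fixed $\alpha$ and $\lambda$. It also allows $\alpha\to\infty$ with a small fixed $\lambda$ and any $B\ge2.2\sqrt\alpha$. For comparison, any network (1) with vanishing training error needs $B\ge(1-o(1))\sqrt\alpha$ as $\alpha\to\infty$ (Appendix F).

**Ridge quantities.** Define
$$\ell=(X^\top X+2\Lambda d\,I)^{-1}X^\top y,\qquad z=X\ell,\qquad r=y-z .$$
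Let $I_p$ be the mean of $s^p/(s+2\Lambda)^2$ under the Marchenko–Pastur law of $X^\top X/d$. Set
$$N=SI_2+I_1,\qquad F=\frac{SI_3+I_2}\alpha,\qquad K=\frac{2\Lambda N}\alpha,\qquad R=1+S-F-2K .$$
These are the limits of $\|\ell\|^2$, $\|z\|^2/n$, $r\cdot z/n$ and $\|r\|^2/n$.

## 4 Results

### 4.1 What the hidden layer learns

Two vectors describe the trained network:
$$u=\frac\ell B,\qquad v=\frac{\kappa}{2\Lambda\Delta B^2d}\sum_{i=1}^nr_iz_i\,x_i .\tag{4}$$
The vector $v$ has norm of order $\vartheta:=\omega/B$. It is asymptotically orthogonal to both $w^*$ and $\ell$. We also need the positive definite form
$$Q(a,b)=(1-1/\pi)(a^2+b^2)-ab .$$

**Theorem 1 (Learned geometry).** *Along every admissible sequence, a network drawn from (2) satisfies*
$$\frac1{2k}\sum_{j,\pm}w_j^\pm=v+o(\vartheta),\qquad \frac1{2k}\sum_{j,\pm}w_j^\pm w_j^{\pm\top}=uu^\top+vv^\top+o(B^{-2})$$
*in Euclidean and Frobenius norm. In $L^2$ over test inputs,*
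$$f(x)=\ell\cdot x+\kappa(\ell\cdot x)(v\cdot x)+o(B^{-1}),\tag{5}$$
$$D(x,x')=(1-1/\pi)(1-\|u\|^2)+\tfrac12Q(u\cdot x,u\cdot x')+\tfrac\kappa2\,v\cdot(x+x')+o(\vartheta).\tag{6}$$
*The mean squared training error is $(\lambda/\Lambda)^2R+o(1)$.*

The proof is in Appendices B–E. The mechanism is as follows. To express the signal, the two groups of neurons tilt by $+u$ and $-u$. To fit the noise, they follow potentials of opposite sign. The curvature of each potential acts on the corresponding tilt, and the two signs cancel. Both groups are therefore pushed along the same vector $v$. By (6), distances respond linearly to $v$ but only quadratically to $u$.

### 4.2 Representational alignment in ReLU networks

Define
$$\rho=\frac{S(I_2+2\Lambda I_1)^2}{N},\qquad \Gamma=\frac{\sqrt{\alpha(RF+2K^2)}}{\pi\Lambda\Delta N}.\tag{7}$$
Here $\rho$ is the correlation between two independent ridge estimates. Setting $\Lambda=0$ in its formula recovers the correlation in [4, Theorem 1]. The new parameter $\Gamma$ is the limit of $\kappa\|v\|/\|u\|^2$.

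For independent $Z,Z'\sim\mathcal N(0,1)$ and $W\sim\mathcal N(0,2)$, let
$$\Psi(\rho,\Gamma)=\mathrm{KL}\Big(\mathrm{law}\big((1-\rho^2)Q(Z,Z')+\Gamma W\big)\,\Big\|\,\mathrm{law}\big(Q(Z,Z')+\Gamma W\big)\Big),$$
and put $\Psi(\rho,\infty)=0$.

**Theorem 2 (Asymptotic alignment).** *Train networks $a$ and $b$ by (2) on independent datasets from the same teacher. Take an admissible sequence along which $\rho$ and $\Gamma$ converge, and denote the limits by the same letters. Then $\Gamma\in(0,\infty]$.*

1. *If $\Gamma<\infty$, the shifted and rescaled distances converge jointly to*
$$\big(Q(Z_a,Z_a')+\Gamma W_a,\ \ Q(Z_b,Z_b')+\Gamma W_b\big).\tag{8}$$
*Here $(Z_a,Z_b)$ and $(Z_a',Z_b')$ are standard Gaussian pairs with correlation $\rho$, and $W_a,W_b\sim\mathcal N(0,2)$. These four objects are independent.*
2. *If $\Gamma=\infty$, they converge to independent Gaussians. On any fixed number of independent test points, the two arrays of neighbor ranks are asymptotically independent.*
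3. *In both cases the asymptotic CCE is $\Psi(\rho,\Gamma)$, and*
$$\mathrm{CKA}=\frac{\rho^2}{1+\omega^4/\Delta^4}+o(1).$$

*The function $\Psi$ is nonincreasing in $\Gamma$. For absolute constants $c,C>0$,*
$$c\rho^4/(1+\Gamma^2)\le\Psi(\rho,\Gamma)\le C\rho^4/\Gamma^2 .\tag{9}$$

### 4.3 Alignment and generalization

Least squares, which the linear network of [4] computes, has excess risk $(1+o(1))/\alpha$ for large $\alpha$.

**Corollary 3 (Trade-off).** *Take an admissible sequence with $\alpha\to\infty$ and $4\Lambda^2S/\alpha\to\beta$. Put $\zeta=2\Lambda\omega^2S/\Delta\in(0,1)$. Then*
$$\alpha\,\mathcal E=1+\beta+\zeta^2+o(1),\qquad \mathrm{CCE}=\Psi\Big(1,\frac2{\pi\sqrt\beta}\Big).$$
*If $\beta>0$, then $\zeta\to0$. If $\beta=0$, then the CCE is zero, while $\alpha\mathcal E\le2+o(1)$ and $\mathrm{CKA}\ge16/17-o(1)$.*

The number $\beta$ is the ratio of squared bias to variance. The CCE is nondecreasing in $\beta$ and diverges as $\beta\to\infty$. Networks with $\alpha\mathcal E\to1$ have zero CCE and CKA tending to one. Networks at a small fixed $\lambda$, which nearly interpolate, also have zero CCE, at every SNR.

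**Corollary 4 (Sample size, SNR and asymmetry).** *Fix $\alpha$ and $\lambda$, and let $B\to\infty$. The resulting asymptotic CCE has the following properties.*

1. *It is positive. At fixed $\lambda$ and $S$, it tends to zero as $\alpha\to0$ and has order $1/\alpha$ as $\alpha\to\infty$.*
2. *For $S<\pi/(\pi-2)$, choose $2\Lambda=1/S$, which makes $\ell$ the Bayes estimator for a Gaussian teacher. For large $\alpha$, the CCE lies between $c/(\alpha S)$ and $C/(\alpha S)$, with absolute constants. In particular, it is not increasing in the SNR.*
3. *Let $\alpha\ne1$, and let $\varrho$ be the limiting correlation between $\ell$ and the minimum-norm least-squares vector on the same data. For the corresponding linear network,*
$$\mathrm{CCE}(\mathrm{ReLU}\to\mathrm{linear})=\Psi_{\rm lin}(\varrho)>\mathrm{CCE}(\mathrm{linear}\to\mathrm{ReLU}).$$

## 5 Conclusion and Discussion

In this model, a nonlinear network that fits label noise acquires a feature specific to its training set. With many samples, that feature changes the test error by at most a factor of two, yet it can decide every neighbor rank. The behavior of linear networks is therefore not universal, and local and global alignment measures can give opposite verdicts.

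**Limitations and future directions.** Our networks are strongly overparameterized and at Langevin equilibrium. We do not treat noiseless gradient descent from small initialization, or the dip near $n=kd$ seen in [4]. The limits are iterated, and we give no finite-size rates. Bounded $B$, the range $\omega\ge1$, nonlinear teachers and greater depth remain open. Finally, when $\Gamma=\infty$, one test point is the nearest neighbor of all the others. The histogram estimator of [4] need not approximate the CCE in that situation.

## Appendix A. Related Work

**Function and representation.** Networks computing the same function can have different representations, because of parameter symmetries [10, 11] or initialization [12]. Our mechanism is different: the equilibrium law is unique, and the disagreement comes from the training sample. The dominance of a few points in neighbor lists is known as hubness [13]. To our knowledge, the CCE had not previously been computed for a trained nonlinear network.

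**Wide networks.** Saddle-point equations for the learned kernel at fixed sample size appear in [14]. When $\omega\to0$, the leading term of (5) is the ridge predictor expected from lazy training [15] and kernel linearization [16]. When $\omega$ stays positive, the second term is as large as the estimation error.

**Methods.** Lemma 3 combines the product-measure comparison of [9] with the standard device of conditioning on a few particles. Convex duality for mean-field training appears in [17]. Lemma 4 adapts the Thouless–Anderson–Palmer (TAP) approach of [18, 19], where free energies of spread-out measures concentrate uniformly. Its decomposition step is in the spirit of [20]. We use Gaussian concentration and the inequalities of Bernstein, Dudley and Sudakov–Fernique as in [21].

## Appendix B. Gaussian Estimates

For $a\in\mathbb R^n$, write $|a|_p=(n^{-1}\sum_i|a_i|^p)^{1/p}$. Call $a$ *regular* if $|a|_p=O(1)$ for every fixed $p<\infty$. The entrywise product is $a\circ b$, and $e=w^*/\|w^*\|$.

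A quantity that vanishes in the first limit is *negligible*. It is $o$ of any positive function of $(\alpha,\lambda,B)$. Condition (3) gives
$$B^{-2}\lesssim\vartheta\lesssim B^{-1}\lesssim\alpha^{-1/2},\qquad\lambda\asymp\Lambda,\qquad\omega\Lambda\lesssim1 .$$

**Lemma 1.**

(a) *$N,F,K,R$ are the limits stated in Section 3, $N,F,R\asymp1$, and $\|w^*-\ell\|^2=O(1/\alpha)$. If $\alpha\to\infty$, then $N,F\to S$, $R\to1$, $K\to0$, and $\alpha\|w^*-\ell\|^2=1+4\Lambda^2S/\alpha+o(1)$.*

(b) *The vectors $r$, $z$, $\sqrt\alpha X(w^*-\ell)$ and $Xv/\vartheta$ are regular.*

(c) *The quantities $\|v\|-\vartheta\sqrt{RF+2K^2}/\Delta$, $v\cdot e$, $v\cdot\ell$ and $n^{-1}\sum r_i$ are negligible.*

*Proof.* Diagonalizing $X^\top X$ gives the stated limits, together with
$$w^*\cdot\ell\to S(I_2+2\Lambda I_1),\qquad \|w^*-\ell\|^2\to4\Lambda^2SI_0+I_1 .$$
For $K$ we use $X^\top r=2\Lambda d\,\ell$. For large $\alpha$ the spectrum is $\alpha+O(\sqrt\alpha)$. This proves (a).

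The map $(X,\varepsilon)\mapsto(OX,O\varepsilon)$, with $O$ orthogonal, preserves the law of the data and fixes $\ell$. So $r$, $z$ and $X(w^*-\ell)$ are jointly Haar rotated, and their empirical moments converge to centered Gaussian ones. In particular, $a=r\circ z$ is regular and $|a|_2^2\to RF+2K^2$.

Independent sign changes of the pairs $(x_i,\varepsilon_i)$ also preserve the law, and they fix $\ell$ and $a$. Given the orbit of the data under these changes, $\tilde v=d^{-1}\sum a_ix_i$ is a Rademacher sum. Thus $\|\tilde v\|^2$ has conditional mean and variance
$$d^{-2}\sum_i a_i^2\|x_i\|^2\to\alpha(RF+2K^2),\qquad 2d^{-4}\sum_{i\ne j}a_i^2a_j^2(x_i\cdot x_j)^2\to0 .$$
For any bounded vector $b$ fixed by the sign changes, $\tilde v\cdot b$ has conditional second moment at most $d^{-2}|a|_\infty^2\|Xb\|^2\to0$.

Finally, Cauchy–Schwarz gives $d^{-2}\sum_ja_j^2(x_i\cdot x_j)^2\lesssim a_i^2+\alpha$. By Khintchine's inequality, $X\tilde v/\sqrt\alpha$ is regular. ∎

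**Lemma 2.**

(a) *Fix $p\ge2$. Uniformly over unit vectors $a$, one can write $Xa=b+b'$ with $|b|_p=O(1)$ and $|b'|_2=O(\alpha^{-1/2})$.*

(b) *Let $\alpha\to\infty$. Uniformly over unit vectors $a,a',a''$, the empirical law of $(\varepsilon_i,a\cdot x_i,a'\cdot x_i,a''\cdot x_i)$ is within $o(1)$ of its Gaussian law in the $2$-Wasserstein distance.*

*Proof.* For a suitable $C_p$, a standard Gaussian vector lies in $\{|b|_p\le C_p\}$ with probability at least $1/2$. By concentration, it is within Euclidean distance $C\sqrt d$ of this set except with probability $e^{-2d}$. Take a union bound over a $1/2$-net of the sphere. The unit ball lies in twice the convex hull of the net, which proves (a).

For a bounded Lipschitz test function, Hoeffding's inequality on a $\delta$-net gives uniform error $O(\delta+\sqrt{\log(1/\delta)/\alpha})$. Second moments converge uniformly, since $\|X^\top X/n-I\|_{\rm op}=o(1)$. This proves (b). ∎

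Part (b) applies to continuous test functions of quadratic growth. By uniform integrability, it also applies to a polynomial in regular coordinates times a function of linear growth in the others. Part (a) gives $\|X\|_{\rm op}=O(\sqrt n)$ and, for every $s\in\mathbb R^n$,
$$\sup_{\|a\|=1}\frac1d\sum_i|s_i|\big(1+(a\cdot x_i)^2\big)\lesssim\alpha|s|_2+|s|_\infty .\tag{10}$$
To bound tails, we combine it with
$$(b+b')^2\,1_{|b+b'|>T}\le4b^2\,1_{|b|>T/2}+4b'^2 .\tag{11}$$

## Appendix C. From the Network to a Variational Problem

In this appendix $(\alpha,\lambda,B)$ is fixed. For a probability measure $\nu$ on the sphere, let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the uniform law $\nu_0$. Let $M(\nu)=\int\sigma(Xw)\,d\nu\in\mathbb R^n$, and define
$$\mathcal F(\nu_+,\nu_-)=\frac1{2\lambda}\|y/B-M(\nu_+)+M(\nu_-)\|^2+\mathrm{KL}(\nu_+)+\mathrm{KL}(\nu_-).$$

### C.1 Finite width

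Put $L=\lfloor\sqrt k\rfloor$. Let $\hat\nu_\pm$ be the law of $w^\pm_{L+1}$ given the data and the first $L$ pairs $(w_j^+,w_j^-)$.

**Lemma 3.** *The quantity $(\mathcal F(\hat\nu_+,\hat\nu_-)-\inf\mathcal F)/d$ is negligible. For every Hilbert-valued function $\phi$ of norm at most one, possibly depending on the data,*
$$\mathbb E\Big\|k^{-1}\sum_j\phi(w_j^\pm)-\int\phi\,d\hat\nu_\pm\Big\|^2\le C/\sqrt k .$$

*Proof.* The pairs are exchangeable. So the average over the first $L$ neurons predicts the full average with mean squared error $O(1/L)$. The conditional expectation does at least as well, and it differs from $\int\phi\,d\hat\nu_\pm$ by at most $2L/k$. This proves the second claim.

The law $P$ in (2) minimizes
$$\frac1{2\lambda}\mathbb E_P\|(y-f(X))/B\|^2+\frac1k\mathrm{KL}(P\,\|\,\nu_0^{\otimes2k}).$$
Testing product laws bounds this minimum by $\inf\mathcal F+\|X\|_{\rm op}^2/(\lambda k)$.

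In the chain rule for the relative entropy over pairs, the terms are nonnegative, and they are nondecreasing by exchangeability. Hence
$$\mathbb E[\mathrm{KL}(\hat\nu_+)+\mathrm{KL}(\hat\nu_-)]\le \mathrm{KL}(P\,\|\,\nu_0^{\otimes2k})/(k-L).$$
Apply the second claim to $\phi(w)=\sigma(Xw)/\|X\|_{\rm op}$ to compare the two losses. When $\|X\|_{\rm op}$ and $\|y\|$ are $O(\sqrt d)$, we obtain $\mathbb E\mathcal F(\hat\nu_+,\hat\nu_-)\le\inf\mathcal F+O(dk^{-1/4})$. Markov's inequality finishes the proof. ∎

### C.2 The one-sample free energy

For $G\sim\mathcal N(0,1)$, $|t|\le1$ and $q\in[0,1]$, put
$$\chi(t,\gamma,h,\varsigma)=\log\mathbb E\,e^{t\sigma(h+\varsigma G)-\gamma\varsigma G},\qquad\psi(t,h,q)=\min_\gamma\chi(t,\gamma,h,\sqrt{1-q}).$$
At the minimizer, the tilted law of $G$ has mean zero. Gaussian integration by parts gives $|\gamma|\le|t|$; for $q=1$ take $\gamma=0$.

The density $L_{t,h,q}$ of the tilted law with respect to $\mathcal N(0,1)$ therefore lies between $C^{-1}e^{-2|G|}$ and $Ce^{2|G|}$. So the tilted law is uniformly sub-Gaussian. For the same $\gamma$ and all real $s$,
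$$\chi(t+s,\gamma,h,\sqrt{1-q})\le\psi+s\,\partial_t\psi+C_0s^2.\tag{12}$$

Since $\sigma(s)=(s+|s|)/2$, we can write
$$\psi(t,h,q)=th/2+t\,g(h,q)+t^2U(t,h,q),\qquad g(h,q)=\tfrac12\mathbb E|h+\sqrt{1-q}\,G|,$$
where $g$ and $U$ are even in $h$. With $A=|h+\sqrt{1-q}\,G|$,
$$U(t,h,q)=\tfrac18\big[\operatorname{Var}A-\operatorname{Cov}(A,G)^2\big]+O(|t|).\tag{13}$$

On $q\le1/2$, all derivatives of $g$ and $U$ of positive order are bounded. Indeed, derivatives in $h$ and $q$ can be placed on the Gaussian density, and derivatives in $t$ give cumulants of a uniformly sub-Gaussian law. The minimizer is smooth because the tilted variance is bounded below. At the origin,
$$g_{hh}=\frac\kappa2,\quad g_q=-\frac\kappa4,\quad U=\frac{1-\kappa^2}8,\quad U_{hh}=\frac{1-2\kappa^2}4,\quad U_q=-\frac{1-\kappa^2}8 .\tag{14}$$

### C.3 The TAP reduction

For $t\in[-1,1]^n$ and $\|m\|\le1$, write $q=\|m\|^2$ and $\iota(q)=\frac12\log(1-\min(q,0.99))$. Define
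$$\Phi_t(m)=\sum_i\psi(t_i,m\cdot x_i,q)+d\,\iota(q),\qquad M_t(m)=\big(\partial_t\psi(t_i,m\cdot x_i,q)\big)_{i\le n}.$$

**Lemma 4.** *There is an absolute constant $c>0$ with the following property. Fix $\eta,\eta_0>0$. With probability tending to one as $d\to\infty$, both statements below hold for all $t\in[-1,1]^n$.*

(a) *Every $\nu$ is a finite mixture $\sum_jp_j\nu_j$, with means $m_j$, such that $\sum_jp_j\|\operatorname{Cov}\nu_j\|_{\rm op}\le\eta$ and*
$$t\cdot M(\nu)-\mathrm{KL}(\nu)\le\sum_jp_j\big[\Phi_t(m_j)-c\|M(\nu_j)-M_t(m_j)\|^2\big]+\eta d .$$

(b) *Let $q\le1/2$ and $L_i=L_{t_i,m\cdot x_i,q}$. Suppose that, for standard Gaussians $G,G'$ of any correlation $\varrho\in(-1,1)$,*
$$\sum_i\log\mathbb E[L_i(G)L_i(G')]\le-(1-\eta_0)\tfrac d2\log(1-\varrho^2).\tag{15}$$
*Then some $\nu$ satisfies $t\cdot M(\nu)-\mathrm{KL}(\nu)\ge\Phi_t(m)-\eta d$ and $\|M(\nu)-M_t(m)\|^2\le\eta d$.*

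*Proof.* Below, $o_\delta(1)$ tends to zero with $\delta$, uniformly for large $d$.

*Step 1: uniform concentration.* Consider deterministic parameters $\theta=(m,h,t,\gamma)$ with $\|m\|\le1$ and $|h|_2,|t|_2,|\gamma|_2\le C_1$. Put
$$E_\theta(w)=\sum_i\big[t_i\sigma(h_i+(w-m)\cdot x_i)-\gamma_i(w-m)\cdot x_i\big],$$
$$\mathcal A_\theta=\sum_i\chi(t_i,\gamma_i,h_i,\sqrt{1-q})+d\,\iota(q).$$
Let $\mathcal D_\delta(m)$ be the set of measures with $\|\int(w-m)(w-m)^\top d\nu\|_{\rm op}\le\delta$, and let
$$V_\theta=\sup_{\nu\in\mathcal D_\delta(m)}\Big[\int E_\theta\,d\nu-\mathrm{KL}(\nu)\Big].$$

As a function of $X$, $V_\theta$ is $C\sqrt{\delta d}$-Lipschitz. It therefore deviates from its mean by $\delta^{1/4}d$ with probability at most $2e^{-cd/\sqrt\delta}$. Any set of parameters has a $\delta$-net of size $e^{Cd\log(1/\delta)}$. For small $\delta$, concentration thus holds simultaneously on the net.

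Moving to a neighboring net point changes $E_\theta/d$ and $\mathcal A_\theta/d$ by $o_\delta(1)$, and $\mathcal D_{\delta/4}(m)\subset\mathcal D_\delta(m')$. It is therefore enough to prove each bound on $V_\theta$ for fixed $\theta$, with probability bounded away from zero.

*Step 2: upper bound.* Every $\nu\in\mathcal D_\delta(m)$ gives mass at least $1-\sqrt\delta$ to the band $\mathcal B=\{|m\cdot w-q|\le\delta^{1/4}\}$. On this band, $\|w-m\|^2=1-q+O(\delta^{1/4})$. Also $\nu_0(\mathcal B)\le e^{d\iota(q)+o_\delta(1)d}$. Hence
$$\mathbb E_X\int_{\mathcal B}e^{E_\theta}d\nu_0\le e^{\mathcal A_\theta+o_\delta(1)d}.$$
We have $|E_\theta|\le Cd$ with high probability, and $\mathrm{KL}(\nu)\ge\nu(\mathcal B)\mathrm{KL}(\nu(\cdot\mid\mathcal B))-\log2$. The Gibbs variational principle and Markov's inequality give
$$V_\theta\le\mathcal A_\theta+o_\delta(1)d.\tag{16}$$

*Step 3: proof of (a).* Start from $\nu$. In each round, split every piece whose covariance has norm above $\delta/4$. Use the hyperplane through its mean that is orthogonal to the top eigenvector.

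The centered coordinate along that eigenvector is bounded by $2$, so its mean absolute value is at least $\delta/8$. The split therefore lowers the average trace of the covariance within that piece by at least $\delta^2/64$. After $\lceil64/\delta^3\rceil$ rounds, the pieces that still qualify have total weight at most $\delta$. They contribute $O(\delta d)$ to the claimed inequality. Moreover, $\sum_jp_j\mathrm{KL}(\nu_j)\le\mathrm{KL}(\nu)+O(\delta^{-3})$.

For any other piece, apply (16) with $m=m_j$, $h=Xm_j$, the minimizing $\gamma$, and $t+s$ in place of $t$, where
$$s=(M(\nu_j)-M_t(m_j))/(2C_0).$$
The $\gamma$ term integrates to zero. By (12), we obtain (a) with $c=1/(4C_0)$.

*Step 4: proof of (b).* Take the net inside the set of parameters with $q\le1/2$, $|t|_\infty\le1$ and minimizing $\gamma$, for which $L_i=L_{t_i,h_i,q}$ satisfies (15). Fix such a $\theta$, and write $m=\sqrt q\,\hat m$ with $\hat m$ a unit vector.

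Let $w_\perp$ be uniform on the unit sphere of $\hat m^\perp$, and put $Z=\mathbb E_{w_\perp}\prod_iL_i(w_\perp\cdot x_i)$. Then $\mathbb EZ=1$. The overlap of two independent copies of $w_\perp$ has density at most $C\sqrt d(1-\varrho^2)^{(d-4)/2}$. So (15) gives $\mathbb EZ^2\le C$, and overlaps with $|\varrho|>\delta/4$ contribute an exponentially small amount.

By the Paley–Zygmund and Markov inequalities, two things hold together with probability bounded away from zero. First, $Z\ge1/2$. Second, the law of $w_\perp$ weighted by $\prod_iL_i$ satisfies
$$\|\mathbb Ew_\perp w_\perp^\top\|_{\rm op}\le(\mathbb E\varrho^2)^{1/2}\le\delta/2 .$$

Set $w=a\hat m+\sqrt{1-a^2}\,w_\perp$, with $a$ independent and uniform on $[\sqrt q,\sqrt q+\delta]$. Its law lies in $\mathcal D_\delta(m)$. Its objective value is $\mathcal A_\theta+\log Z-O(\delta d)$. Thus $V_\theta\ge\mathcal A_\theta-o_\delta(1)d$, and Step 1 makes this uniform.

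The resulting measures have mean within $2\sqrt\delta$ of $m$, so the $\gamma$ term is $O(\sqrt\delta d)$. This proves the first claim. Applying (16) with $t+s$ as in Step 3, and with $16\delta$ in place of $\delta$, proves the second. ∎

## Appendix D. Solving the Variational Problem

We construct a vector $t$ for which $m_\pm=v\pm u$ nearly maximizes $\Phi_{\pm t}$. By passing to subsequences, it suffices to treat two cases.

- **Case I:** $\Lambda\omega^2\to0$. Then $\omega\to0$ and $\Delta\to1$.
- **Case II:** $\Lambda\omega^2$ has a positive limit. Then $\alpha\asymp B^2$, $\Lambda\asymp\omega\asymp1$ and $\vartheta\asymp1/B$.

Let $[\,\cdot\,]$ clip each coordinate at $\pm\tau$, where $\tau=B^{1/100}/(\Lambda B)$. If $a$ is regular, clipping $a/(\Lambda B)$ changes it by $O(B^{-100})$ in every $|\cdot|_p$ with $p<\infty$. We omit such errors. Put
$$t^\varepsilon=\Big[\frac\varepsilon{\Lambda B}\Big],\qquad A_s=\frac\kappa{2d}\sum_is_i(x_ix_i^\top-I).$$
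Since $t^\varepsilon$ is independent of $X$, Bernstein's inequality on a net gives $\|A_{t^\varepsilon}\|_{\rm op}=O(\omega+\tau)$.

### D.1 A nearly stationary point

In Case I, let $t=[r/(\Lambda B)]$. In Case II, let
$$t^1=\Big[\frac{r-\kappa z\circ Xv}{\Lambda B}\Big],\qquad t=[t^1+Xb],$$
where $b\in\mathbb R^d$ solves $X^\top(t^1+Xb)=2d\,((1+\omega^2)u-A_{t^1}v)$.

In Case II, $|t^1-t^\varepsilon|_2=O(B^{-2})$, so (10) gives $\|A_{t^1}\|_{\rm op}=O(1)$. Lemma 2(b) and parity give $X^\top(z\circ Xv)/n=o(\vartheta)$. Since $X^\top r=2\Lambda d\,\ell$, it follows that $\|b\|=o(B^{-2})$. By Lemma 2(a), the last clipping changes $t^1+Xb$ by $o(B^{-3})$ in $|\cdot|_2$. By (10), $\|A_t-A_{t^1}\|_{\rm op}=o(1)$.

In both cases, with $t'=t-t^\varepsilon$,
$$|t'|_2\lesssim\frac\omega\alpha,\qquad|t|_{16}\lesssim\frac1{\Lambda B},\qquad\frac{\kappa^2\|t\|^2}{4d}=\omega^2+o(1),\qquad\|A_t\|_{\rm op}\lesssim\omega+\tau .\tag{17}$$
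In Case II, the second bound follows by interpolating between $|t'|_2$ and $|t'|_\infty$.

Define also
$$W_t=\frac1{4d}\sum_it_i^2\big[(1-2\kappa^2)x_ix_i^\top-(1-\kappa^2)I\big].$$
Then
$$\|W_t+\omega^2I\|_{\rm op}=o(1).\tag{18}$$
In Case I this follows from (10). In Case II, truncate $a\cdot x_i$ at a level $T$ in the quadratic form $a^\top W_ta$. By Lemma 2(a) and (11), the error is $O(1/T+\tau^2)$. Now apply Lemma 2(b) and let $T\to\infty$.

**Lemma 5.** *We have $\|\nabla\Phi_{\pm t}(m_\pm)\|=o(d\vartheta)$ and*
$$\|y/B-M_t(m_+)+M_{-t}(m_-)-\lambda t\|^2=o(\lambda d\vartheta^2).$$

*Proof.* We first check that
$$\frac{X^\top t}{2d}+A_tv=(1+\omega^2)u+o(\vartheta),\qquad A_tu=(1+\omega^2)v+o(\vartheta).\tag{19}$$

In Case I, $X^\top t/(2d)=u$ and $A_tu=\Delta v$, up to clipping and negligible errors. The terms $A_tv$, $\omega^2u$ and $(\Delta-1-\omega^2)v$ are $o(\vartheta)$.

In Case II, the first identity holds by the choice of $b$. For the second, Lemma 2(b) gives
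$$A_{t^1}u=\Delta v-\frac{\kappa^2}{2\Lambda B^2d}\sum_iz_i^2(v\cdot x_i)x_i+o(\vartheta)=(\Delta-2\Lambda\omega^2S)v+o(\vartheta).$$

The vectors $BXm_\pm$ are regular. Taylor expansion using (14) and (17) therefore gives
$$\frac1d\nabla\Phi_{\pm t}(m_\pm)=\pm\frac{X^\top t}{2d}\pm A_tm_\pm+W_tm_\pm-m_\pm+O\Big(\frac\alpha{\Lambda B^4}+\frac1{B^3}\Big).$$
The remainder is $o(\vartheta)$. Also $W_tm_\pm=-\omega^2m_\pm+o(\vartheta)$. In Case II this is (18), and in Case I both terms are $O(\omega^2/B)=o(\vartheta)$. Now (19) proves the first claim.

The difference $\|m_+\|^2-\|m_-\|^2=4u\cdot v$ is negligible. Expanding again, and using that $g$ is even,
$$M_t(m_+)-M_{-t}(m_-)=Xu+\kappa\,Xu\circ Xv+\tfrac12(1-\kappa^2)t+O(\Lambda^{-1}B^{-3})$$
in $|\cdot|_2$. Up to this remainder, the vector in the second claim is $r/B-\kappa Xu\circ Xv-\Lambda t$. Its $|\cdot|_2$ norm is $O(\omega B^{-2})$ in Case I and $o(B^{-2})$ in Case II. Both are $o(\Lambda^{-1/2}B^{-2})$, which is the required bound. ∎

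### D.2 The stationary point is a global maximum

**Lemma 6.** *Uniformly over $\|m\|\le1$,*
$$\Phi_{\pm t}(m)\le\Phi_{\pm t}(m_\pm)-cd\|m-m_\pm\|^2+o(d\vartheta^2).$$
*The constant $c>0$ may depend on the admissible sequence and on the allowed failure probability.*

*Proof.* The two signs are treated identically. Write
$$\frac{\Phi_t(m)-\Phi_t(0)}d=\frac{t\cdot Xm}{2d}+H(m)+Y(m)+\iota(q),$$
where
$$H(m)=\frac1d\sum_it_i\big(g(m\cdot x_i,q)-\tfrac\kappa2\big),\qquad Y(m)=\frac1d\sum_it_i^2\big(U(t_i,m\cdot x_i,q)-U(t_i,0,0)\big).$$
The linear term is $o(1)$ by (19).

For standard Gaussians of correlation $q$, the covariance of $|G|$ and $|G'|$ is
$$\xi(q)=\kappa^2\big(\sqrt{1-q^2}+q\arcsin q-1\big),\qquad\xi'(q)=\kappa^2\arcsin q .$$
Put
$$J(q)=\kappa^{-2}\big[\xi(q)+(1-q)\xi'(q)\big]=\int_0^q\sqrt{\frac{1-s}{1+s}}\,ds .$$

*Step 1: global estimates.* We claim that, uniformly in $m$,
$$|H(m)|\le\omega\sqrt{q\arcsin q}+o(1),\qquad Y(m)=-\tfrac12\omega^2J(q)+o(1).\tag{20}$$

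In Case I, $Y=O(\omega^2)$, and the part of $H$ coming from $t'$ is $O(\alpha|t'|_2)=O(\omega)$. Given $X$, the part coming from $t^\varepsilon$ is a sub-Gaussian process with increments $O(\omega d^{-1/2}\|m-m'\|^{1/2})$. Dudley's inequality bounds it by $O(\omega)$.

In Case II, the formula for $Y$ follows from (13) and Lemma 2(b). Indeed, for $h\sim\mathcal N(0,q)$,
$$8\,\mathbb EU(0,h,q)=\xi(1)-\xi(q)-(1-q)\xi'(q).$$

To treat $H$, note that
$$t'=\frac{X(w^*-\ell)-\kappa z\circ Xv}{\Lambda B}+o(B^{-2})\quad\text{in }|\cdot|_2 .$$
The function $g(m\cdot x,q)-\kappa/2$ is centered and even. Its second Hermite component is $\frac\kappa4((m\cdot x)^2-q)$. By Lemma 2(b), the part of $H$ coming from $t'$ is
$$-2\Lambda\omega^2B(\ell\cdot m)(v\cdot m)+o(1).$$
Moreover,
$$r_iz_i-\varepsilon_i\,w^*\cdot x_i=((w^*-\ell)\cdot x_i)(z_i-\varepsilon_i).$$
By Lemma 2(b) and parity, replacing $r_iz_i$ by $\varepsilon_i\,w^*\cdot x_i$ in (4) changes $v$ by $o(1/B)$. Hence
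$$H(m)=\frac1{\Lambda Bd}\sum_i\varepsilon_i\phi_m(x_i)+o(1),$$
where, with $\zeta=2\Lambda\omega^2S/\Delta$,
$$\phi_m(x)=g(m\cdot x,q)-\tfrac\kappa2-\tfrac{\zeta\kappa}2(e\cdot m)\big[(e\cdot x)(m\cdot x)-e\cdot m\big].$$

The last term acts on the second Hermite coefficient by the map $P\mapsto P-\zeta(ee^\top P+Pee^\top)$. Its eigenvalues are $1$, $1-\zeta$ and $1-2\zeta$, so it is a contraction. For $\|m\|^2=\|m'\|^2=q$, convexity of $\xi$ then gives
$$\mathbb E(\phi_m-\phi_{m'})^2\le\tfrac12\big(\xi(q)-\xi(m\cdot m')\big)\le\tfrac14\xi'(q)\|m-m'\|^2 .$$

Clip $e\cdot x$ at a fixed level $T$ inside $\phi_m$. A second-moment calculation shows that this changes the process uniformly by $O(e^{-cT^2})$. It changes the last display by the same order. Given $X$, the clipped process is Gaussian. By Lemma 2(b), its increments have variance at most
$$\frac{\omega^2}d\big(\arcsin(q)\,\|m-m'\|^2+Ce^{-cT^2}+o(1)\big).$$

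On a $T^{-4}$-net, compare it by Sudakov–Fernique with a linear Gaussian process plus independent noise at each point. The expected maximum is at most
$$\omega\sqrt{q\arcsin q}+O(e^{-c'T^2}\sqrt{\log T})+o(1).$$
Dudley's inequality bounds the oscillation between net points, including between nearby radii, by $O(T^{-1}\sqrt{\log T})$. Gaussian concentration, followed by $T\to\infty$, proves (20).

*Step 2: Hessians near the origin.* We claim that, for small $c_0$ and $\|m\|\le c_0$,
$$\|\nabla^2H(m)-A_t\|_{\rm op}+\|\nabla^2Y(m)-W_t\|_{\rm op}=O(c_0^{1/3})+o(1).\tag{21}$$

Consider the second derivative of $m\mapsto g(m\cdot x,\|m\|^2)$ in a unit direction $a$. It is a quadratic polynomial in $a\cdot x$, whose coefficients are bounded Lipschitz functions of $(m\cdot x,m,a)$. Its difference $F_{m,a}(x)$ from its value at $m=0$ satisfies
$$|F_{m,a}(x)|\lesssim(1+(a\cdot x)^2)\min(1,|m\cdot x|+\|m\|).$$
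On the sample, the last factor has $|\cdot|_4$ norm $O(c_0^{1/2})$. By Hölder's inequality, Lemma 2(a) and (17), the contribution of $t'$ is $O(\omega c_0^{1/2}+\tau)$. The same argument bounds the $Y$ term by $O(\omega^2(c_0+\tau)^{1/2}+\tau)$.

For the contribution of $t^\varepsilon$, clip $a\cdot x_i$ at $\alpha^{1/10}$. By (11) and Lemma 2(a) with $p=12$, the error is $O(\tau)$. The clipped vector has $|\cdot|_8$ norm $O(1)$.

Hölder's inequality and $|\cdot|_4\le|\cdot|_2^{1/3}|\cdot|_8^{2/3}$ now show that the clipped vector $(F_{m,a}(x_i))_i$ is $\frac13$-Hölder in $(m,a)$ for the norm $|\cdot|_2$. Its norm is $O(c_0^{1/2})$. Dudley's inequality, given $X$, bounds this contribution by $O(\omega\sqrt{c_0\log(1/c_0)})$. This proves (21).

*Step 3: local concavity.* We have $H(0)=0$ and $\nabla H(0)=0$. Comparing (20) and (21) on spheres of arbitrarily small fixed radius gives $\|A_t\|_{\rm op}\le2\omega+o(1)$. Near the origin, the Hessian of $\iota(\|m\|^2)$ is at most $-I$. By (18) and (21), for a small enough $c_0$,
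$$\tfrac1d\nabla^2\Phi_t(m)\preceq\big(2\omega-\omega^2-1+O(c_0^{1/3})+o(1)\big)I\preceq-\tfrac12(1-\omega)^2I\qquad(\|m\|\le c_0).$$
With Lemma 5, this proves the claim on $\|m\|\le c_0$.

*Step 4: the rest of the ball.* Maximizing over $\omega$ gives
$$\omega\sqrt{q\arcsin q}-\tfrac12\omega^2J(q)\le\frac{q\arcsin q}{2J(q)} .$$
Apply Chebyshev's integral inequality to the increasing function $1/(1-s)$ and the decreasing function $\sqrt{(1-s)/(1+s)}$. Their product is $(1-s^2)^{-1/2}$, so
$$q\arcsin q<-J(q)\log(1-q)\qquad(0<q<1).$$
For $q\ge0.99$, we have $-2\iota(q)J(q)>2>\pi/2$.

Hence (20) gives $\Phi_t(m)\le\Phi_t(0)-c'd$ whenever $\|m\|\ge c_0$. Step 3 gives $\Phi_t(0)\le\Phi_t(m_+)+o(d)$, which completes the proof. ∎

### D.3 The second-moment condition

**Lemma 7.** *The pairs $(\pm t,m_\pm)$ satisfy (15), for a fixed $\eta_0>0$, with probability tending to one.*

*Proof.* Expanding the tilted density gives
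$$\big\|L_{t,h,q}-1-\tfrac t2(|G|-\kappa)\big\|_{L^2}\lesssim|t|(|t|+|h|+q).$$
Both $L_{t,h,q}-1$ and $|G|-\kappa$ are orthogonal to $1$ and $G$. By the Hermite expansion, for any $\eta>0$,
$$\mathbb E[L_i(G)L_i(G')]-1\le\tfrac14(1+\eta)t_i^2\xi(\varrho)+C_\eta t_i^2\big(t_i^2+(m_\pm\cdot x_i)^2+q^2\big)\varrho^2 .$$
By (17), the sum over $i$ is at most $d\,[(1+\eta)\omega^2\xi(\varrho)/\kappa^2+o(1)\varrho^2]$. Comparing second derivatives shows that $\xi(\varrho)/\kappa^2\le-\frac12\log(1-\varrho^2)$. The claim follows from $\limsup\omega<1$. ∎

## Appendix E. Proof of Theorem 1

**Stability.** Put $\Xi=y/B-M(\nu_+)+M(\nu_-)-\lambda t$. Completing the square gives
$$\mathcal F(\nu_+,\nu_-)=\frac{t\cdot y}B-\frac\lambda2\|t\|^2+\frac{\|\Xi\|^2}{2\lambda}-\sum_\pm\big[\pm t\cdot M(\nu_\pm)-\mathrm{KL}(\nu_\pm)\big].$$
Lemmas 4(b), 5 and 7 imply
$$\inf\mathcal F\le\frac{t\cdot y}B-\frac\lambda2\|t\|^2-\sum_\pm\Phi_{\pm t}(m_\pm)+o(d\vartheta^2).$$

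Apply Lemma 4(a) to $\hat\nu_\pm$, letting $\eta\to0$ slowly with $d$. Denote the weights, pieces and means by $p_j^\pm$, $\nu_j^\pm$ and $m_j^\pm$. Lemmas 3 and 6 give
$$\frac{\|\Xi\|^2}\lambda+\sum_{\pm,j}p_j^\pm\Big(d\|m_j^\pm-m_\pm\|^2+\|M(\nu_j^\pm)-M_{\pm t}(m_j^\pm)\|^2\Big)=o(d\vartheta^2).\tag{22}$$
In particular, $|\Xi|_2=o(B^{-2})$. Since $\Lambda B|t|_2=\sqrt R+o(1)$, the formula for the training error follows.

**Moments.** Let $w,w'$ be independent samples from a piece with mean $m$. Then $w\cdot w'-\|m\|^2$ and $w\cdot m-\|m\|^2$ have second moments at most $3\|\operatorname{Cov}\|_{\rm op}$. So, for every fixed $p$, up to negligible errors,
$$T_p^\pm:=\frac1k\sum_j(w_j^\pm)^{\otimes p}=\sum_jp_j^\pm(m_j^\pm)^{\otimes p}.$$
By (22),
$$T_1^\pm=m_\pm+o(\vartheta),\qquad T_2^\pm=m_\pm m_\pm^\top+o(\vartheta/B).\tag{23}$$
The sum $\sum_jp_j^\pm\|m_j^\pm\|^p$ is $o(B^{-2})$ uniformly for $p\ge3$, and $o(\vartheta/B)$ uniformly for $p\ge4$. Equation (23) proves the two statements about the weights.

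**Distances.** Let $\phi$ be a square-integrable function of two Gaussians. Consider the average of $\phi(w\cdot x,w\cdot x')$ over one group of neurons. Its degree-$p$ Hermite component has norm $\|\phi_p\|\,\|T_p^\pm\|$, where $\phi_p$ is the degree-$p$ component of $\phi$. Since $\|T_p^\pm\|\le1$, the first limit can be taken term by term. The expansion
$$(\sigma(a)-\sigma(b))^2=(1-\tfrac1\pi)+\tfrac\kappa2(a+b)+\big[\tfrac12Q(a,b)-(1-\tfrac1\pi)\big]+(\text{degree}\ge3)$$
gives (6), because $\|v\|^2=o(\vartheta)$ and $B^{-2}\lesssim\vartheta$.

**The predictor.** The same expansion shows that the even part of $f$ is $\kappa(\ell\cdot x)(v\cdot x)+o(\vartheta)$. The odd part is exactly $\hat\ell\cdot x$, with $\hat\ell=B(T_1^+-T_1^-)/2$. If $\alpha$ is bounded, (23) gives $\hat\ell-\ell=o(\omega)=o(1/B)$.

Suppose instead that $\alpha\to\infty$, and put $\tilde M_t(m)=M_t(m)-Xm/2$. Its entries are even in $m\cdot x_i$, with bounded derivatives for $q\le1/2$. When $m_\pm$ is replaced by $m_\pm+\delta$, the $i$th entry changes by at most a constant times
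$$|\delta\cdot x_i|\min\big(1,|m_\pm\cdot x_i|+|\delta\cdot x_i|\big)+\|\delta\|(B^{-1}+\|\delta\|).$$
Lemma 2(a) yields
$$|\tilde M_{\pm t}(m_\pm+\delta)-\tilde M_{\pm t}(m_\pm)|_2\lesssim\|\delta\|(\alpha^{-1/2}+\|\delta\|).$$
This bound is trivial for $q>1/2$. Averaging over the pieces and using (22),
$$M(\hat\nu_\pm)=M_{\pm t}(m_\pm)+\tfrac12X(T_1^\pm-m_\pm)+o(B^{-2})\quad\text{in }|\cdot|_2 .$$
Combine this with $|\Xi|_2=o(B^{-2})$ and Lemma 5 to get $|X(\hat\ell-\ell)|_2=o(1/B)$. Since $\|X^\top X/n-I\|_{\rm op}=o(1)$, equation (5) follows. ∎

## Appendix F. Asymptotic Alignment

**Proof of Theorem 2.** The pairs $(\ell^a,v^a)$ and $(\ell^b,v^b)$ are independent. Their laws are invariant under rotations fixing $e$. With Lemma 1, this shows that the cosine between $\ell^a$ and $\ell^b$ tends to $\rho$. All other inner products between these four vectors are negligible.

Lemma 1 also identifies $\kappa\|v\|/\|u\|^2$ with $\Gamma$, and gives $\Gamma\asymp\vartheta B^2\gtrsim1$. Subtract the constant in (6) and divide by $\|u\|^2/2$ to obtain (8).

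If $\Gamma\to\infty$, divide by $\|v\|$ instead. Only the linear term survives. In the limit, each test point ranks the others by their projections on $v$. These projections are independent between the two networks.

The centered hidden kernel is $\frac14x^\top(uu^\top+vv^\top)x'+o(B^{-2})$, by the Hermite argument of Appendix E. Since $\|v\|/\|u\|=\omega/\Delta+o(1)$, the CKA formula follows.

For the CCE, condition the first coordinate of (8) to equal $-s$. The pair $\mathbf Z=(Z_a,Z_a')$ then has its Gaussian law reweighted by
$$\exp\big(-(Q(\mathbf Z)^2+2sQ(\mathbf Z))/(4\Gamma^2)\big).$$
As $s\to\infty$, $\mathbf Z$ tends to zero with all moments, because $Q$ is positive definite.

Let $P$ be the law of the second coordinate, and $P_{\mathbf Z}$ its law given $\mathbf Z$. Both are convolutions with the same Gaussian. Hence $\mathrm{KL}(P_{\mathbf Z}\|P)$ is continuous in $\mathbf Z$, and by convexity it is at most $C(1+\|\mathbf Z\|^4)$. Convexity and lower semicontinuity now show that the CCE is $\mathrm{KL}(P_0\|P)=\Psi(\rho,\Gamma)$.

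Monotonicity in $\Gamma$ is the data-processing inequality. Coupling the two copies of $Q$ gives $\Psi\le\rho^4\mathbb EQ^2/(4\Gamma^2)$.

For the lower bound, note that the two means differ by $\rho^2\mathbb EQ$. Since $Q\ge0$, the variable $V=Q+\Gamma W$ satisfies $\log\mathbb Ee^{-s(V-\mathbb EV)}\le Cs^2(1+\Gamma^2)$ for all $s\ge0$. The Gibbs variational principle gives $\Psi\ge s\rho^2\mathbb EQ-Cs^2(1+\Gamma^2)$. Optimizing over $s$ proves (9). ∎

**Proof of Corollary 3.** By (5),
$$\mathcal E=\|w^*-\ell\|^2+\kappa^2\|\ell\|^2\|v\|^2+o(1/\alpha).$$
By Lemma 1, the first two terms are $(1+\beta+o(1))/\alpha$ and $(\zeta^2+o(1))/\alpha$. Also $\rho\to1$ and
$$\Gamma=(1+o(1))\frac{\sqrt{\alpha/S}}{\pi\Lambda\Delta}.\tag{24}$$

If $\beta=0$, then $\Gamma\to\infty$, since $\Delta$ is bounded. If $\beta>0$, then $\Lambda\to\infty$, so $\zeta\to0$, $\Delta\to1$ and $\Gamma\to2/(\pi\sqrt\beta)$.

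The CKA bound follows from $\omega/\Delta\le1/2$. If $\alpha\mathcal E\to1$, then $\zeta\to0$, so $\omega\to0$ and the CKA tends to one. Finally, lower semicontinuity gives $\Psi(1,\Gamma)\to\infty$ as $\Gamma\to0$. ∎

**Proof of Corollary 4.** Positivity and the statements for large $\alpha$ follow from (9) and (24) with $\Delta=1$. As $\alpha\to0$, Cauchy–Schwarz gives $\rho\le\alpha$, and data processing gives $\Psi(\rho,\Gamma)\le2\Psi_{\rm lin}(\rho)\to0$.

For part 3, diagonalizing $X^\top X$ shows that $\varrho$ exists and lies in $(0,1)$. The least-squares vector is fixed by the sign changes in Lemma 1, so it is asymptotically orthogonal to $v$.

Conditioning on the lowest quantile of the ReLU distance forces $Z=Z'=0$, as above. This multiplies the variance of the linear feature difference by $1-\varrho^2$, so the CCE is $\Psi_{\rm lin}(\varrho)$.

In the other direction, conditioning multiplies the variance of $Z-Z'$ by $1-\varrho^2$ and leaves $Z+Z'$ unchanged. The relative entropy of $(Z,Z')$ is again $\Psi_{\rm lin}(\varrho)$. Passing to $Q(Z,Z')+\Gamma W$ lowers it strictly. Equality would require the nonconstant likelihood ratio to be determined by this output, whereas $(Z,Z')$ has full support given the output. ∎

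**The output scale needed to interpolate.** Let $\alpha\to\infty$, and let $\varepsilon'$ be the projection of $\varepsilon$ orthogonal to the columns of $X$. Vanishing training error requires $\varepsilon'\cdot f(X)/n\to1$. Every network (1) satisfies
$$\frac{\varepsilon'\cdot f(X)}n\le B\sup_{\|w\|=1}\Big|\frac1n\sum_i\varepsilon_i'\big(|w\cdot x_i|-\kappa\big)\Big|.$$
By Lemma 2(b) and parity, replacing $\varepsilon'$ by $\varepsilon$ changes the supremum by $o(\alpha^{-1/2})$. The Sudakov–Fernique comparison of Lemma 6, with $q=1$ and $\zeta=0$, bounds it by $(\sqrt{\xi'(1)}+o(1))\alpha^{-1/2}$. Since $\xi'(1)=1$, we get $B\ge(1-o(1))\sqrt\alpha$.
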